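\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cP}{\mathcal P}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Mixed Dynamics in Nonlinear Networks:\\ Active Feature Learning with Lazy Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow linear network can be lazy along some directions and active along others. We prove that this mixed regime also exists in nonlinear networks, and that it yields both convergence and generalization. We run gradient flow on the hidden layer of a wide two-layer network with a smooth activation such as GELU, softplus or SiLU. The data are $n=d^\gamma$ noisy samples of a single-index target in dimension $d$, for any $1<\gamma<2$. Over a polynomial range of output scales, one explicit self-consistent equation describes the entire trajectory. The flow converges to an interpolant. Its quadratic component is that of the target, soft-thresholded at an explicit level, which locates the lazy/active transition with its exact constant. Well below the transition, the network fits every noisy label and still learns a quadratic target with vanishing error, a task for which kernel methods need order $d^2$ samples. No regularization, early stopping, injected noise or staged training is used.
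\end{abstract}

\section{Introduction}

The two standard descriptions of wide networks have complementary weaknesses. In the lazy regime \cite{ntk,lazy}, training converges at a known rate, but the result is a kernel method. In the active regime \cite{cb,mmn}, features are learned, but little is known about where a finite network ends up when it is trained forever on noisy data.

Tu, Aranguri and Jacot \cite{taj} showed that a shallow linear network need not choose between the two. A singular value $s$ of the learned matrix moves with effective learning rate proportional to $\sqrt{s^2+\tau^2}$, where $\tau$ is set by the initialization. It is therefore lazy below $\tau$ and active above it. They end their paper by asking if nonlinear networks have such a regime, and if it could explain their convergence.

We answer both questions positively for two-layer networks on single-index data. One direction in function space becomes active, and learns a feature that no kernel can learn from the same sample. The other directions stay lazy. They keep the tangent kernel invertible, which forces convergence, and they absorb the label noise at almost no cost in test error.

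\subsection{Contributions}

We train $f(x)=\frac\alpha N\sum_j s_j\phi(w_j\cdot x)$ on noisy values of $h(u\cdot x)$. Let $h_2$ be the second Hermite coefficient of $h$. We show that the corresponding coefficient $A$ of the network follows, for all time and up to a polynomially small error,
\begin{equation}\label{eq:main}
\partial_tA=4|c_2|\sqrt{A^2+\tau^2}\,\big(h_2-A-m(A)\big),\qquad m(A)=\frac{\mu}{4|c_2|}\arsinh\frac A\tau,\qquad A(0)=0 .
\end{equation}
Here $c_2$ depends only on $\phi$, while $\tau\asymp\alpha/d$ and $\mu\asymp\alpha d/n$. The prefactor is the one found for linear networks in \cite{taj}. The term $m(A)$ is the part of the signal that the lazy directions have memorized on the training set.

Equation \eqref{eq:main} leads to a sharp transition at an explicit scale $\alpha_*\asymp n/(d\log d)$.
\begin{itemize}
\item \textbf{Lazy ($\alpha>\alpha_*$).} The network interpolates before the feature emerges, and learns none of the quadratic component.
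\item \textbf{Mixed ($\alpha<\alpha_*$).} The network interpolates and learns a fraction $1-\alpha/\alpha_*+o(1)$ of the quadratic component. If $\alpha/\alpha_*\to0$ and $h$ is quadratic, the test error vanishes.
\end{itemize}
The result holds for every $n=d^\gamma$ with $1<\gamma<2$. It thus reaches any sample exponent above that of the $d$ unknowns in $u$.

The scope is limited in several ways. The target has one relevant direction, and its components of degree three or more are not learned. The output weights are fixed, ReLU is excluded, and the width is a large polynomial in $d$. We make no claim that the rate of the test error is optimal.

\subsection{Previous Works}

Mixed dynamics for linear networks are due to \cite{taj} and, for special initializations, to \cite{kunin}. The function $\arsinh$ already links the two regimes in diagonal networks \cite{woodworth}. The output scale $\alpha$ was used to control laziness in \cite{lazy}, and its effect on a quadratic regression task was explored in \cite{kumar}.

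For $d\ll n\ll d^2$, lazy networks learn only the affine part of the target, and the rest of their kernel acts as a ridge \cite{gmmm,mz}. The second-order Taylor term of the network can do better. The guarantees of \cite{bailee,nbl} reach this term through randomization or purpose-built regularizers. Other analyses of feature learning train in stages \cite{dls}, or use a single quadratic neuron \cite{ccfm}. The closest result for an unstaged algorithm is \cite{mahankali}: projected gradient flow with a quartic activation, run for a finite time on $d^{3.1}$ samples, beats kernels that need $d^4$. These works do not describe a network trained until it interpolates noisy labels.

Benign overfitting outside the kernel regime is known for classification in dimension larger than the sample size \cite{frei}. The idea of learning the signal with one component and absorbing the noise with another appears in the hybrid interpolators of \cite{muthukumar}. It was realized by gradient descent for sparse linear regression in \cite{zhouge}, through a special parametrization. For nonlinear networks with $n\gg d$, statistical physics gives detailed but partly heuristic predictions, both for gradient flow \cite{mu,mbb} and for regularized minimizers \cite{defilippis}. To our knowledge, Theorem~\ref{thm:phase} is the first proof that gradient flow on a standard nonlinear network interpolates noisy regression data consistently at a sample size where kernels fail.

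Our proof approximates the trajectory by polynomials in the data, an idea used for iterative algorithms in \cite{blm,jp}. It also relies on the equivalence of moments for polynomials of independent variables \cite{moo}.

\subsection{Setup}

Let $Z\sim\mathcal N(0,1)$. The activation $\phi$ is smooth, with bounded derivatives of every order $k\ge1$. We write
\[
c_k=\mathbb E\,\phi^{(k)}(Z),\qquad\kappa=\operatorname{Var}\phi'(Z),
\]
and assume $c_1\ne0$ and $c_2\ne0$. GELU, softplus and SiLU satisfy these conditions.

The target is $f^*(x)=h(u\cdot x)$. Here $u\in\mathbb R^d$ is a unit vector and $h=\sum_kh_k\He_k$ is a fixed polynomial, expanded in the monic Hermite polynomials, so that $\He_2(z)=z^2-1$. We observe
\[
y_i=f^*(x_i)+\nu\xi_i,\qquad x_i\sim\mathcal N(0,I_d),\quad\xi_i\sim\mathcal N(0,1),\qquad i=1,\dots,n,
\]
with a fixed noise level $\nu\ge0$. We set $u_i=u\cdot x_i$, $h_{\ge3}=\sum_{k\ge3}h_k\He_k$ and $\zeta_i=h_{\ge3}(u_i)+\nu\xi_i$.

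The network is
\[
f_t(x)=\frac\alpha N\sum_{j=1}^Ns_j\,\phi(w_j(t)\cdot x),
\]
with uniform signs $s_j$ and $w_j(0)\sim\mathcal N(0,I_d/d)$. All of these random variables are independent. The weights follow gradient flow on the MSE,
\[
\partial_tw_j=-\frac N\alpha\nabla_{w_j}\,\frac1{2n}\sum_i\big(y_i-f_t(x_i)\big)^2,
\]
where the factor $N/\alpha$ only fixes the unit of time. We take $n=\lfloor d^\gamma\rfloor$ and $N=\lceil d^{\gamma_N}\rceil$, with fixed $1<\gamma<2$ and $\gamma_N\ge20$. Finally,
\[
\tau=\frac{|c_2|\alpha}{2d},\qquad\mu=\frac{\kappa\alpha d}{n},\qquad\varrho=\sqrt{\frac dn}+\frac{\sqrt n}d .
\]
Norms of functions are taken in $L^2(\mathcal N(0,I_d))$.

\subsection{Lazy Dynamics}

This subsection and the next give the intuition for \eqref{eq:main}.

At initialization, the tangent kernel on the training set is roughly $\mu I$ plus a large term acting on affine functions. A lazy network learns the affine part of the target almost at once. After that, a residual $r_i$ changes the prediction at $x_i$ at speed $\mu r_i$, and has almost no effect elsewhere.

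No other kernel can learn the quadratic part. For uniformly random $u$, the function $\He_2(u\cdot x)$ is isotropic in a space of dimension about $d^2/2$, up to a term of squared norm $2/d$. The span of $n$ functions chosen independently of $u$ therefore captures a fraction $O(n/d^2)$ of it in expectation.

\subsection{Active Dynamics}

Suppose that the residual has coefficient $G(t)$ along $\He_2(u\cdot x)$. To first order, the overlaps $z_j=u\cdot w_j$ satisfy $\partial_tz_j=2c_2s_jGz_j$. Hence $z_j(t)=e^{s_jb}z_j(0)$ with $b=2c_2\int_0^tG$. The network has coefficient
\[
A\approx\frac{\alpha c_2}{2N}\sum_js_jz_j^2\approx\frac{\alpha c_2}{2d}\sinh2b ,
\]
so that $\partial_tA\approx4|c_2|\sqrt{A^2+\tau^2}\,G$. On the training set, the lazy part removes a further $\mu\int_0^tG=m(A)$ from the residual. Setting $G=h_2-A-m(A)$ gives \eqref{eq:main}.

\section{Mixed Lazy/Active Dynamics}

Let $A(t)$ solve \eqref{eq:main}. For each sign, take the empirical variance of $u\cdot w_j(t)$ over the neurons of that sign, and let $S(t)$ be the average of the two variances.

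\begin{thm}\label{thm:dyn}
There is $c>0$ such that the following holds with probability $1-o(1)$ as $d\to\infty$, uniformly over the choice of $\alpha$ with $d^{-c}\le\alpha d/n\le d^{c}$.

The weights converge as $t\to\infty$, and $f_\infty(x_i)=y_i$ for all $i$. There are affine functions $a_t$, with $\|a_\infty-h_0-h_1\,u\cdot x\|\le\varrho^{1/4}$, such that for all $t\in[0,\infty]$,
\begin{align}
\big\|f_t-a_t-A(t)\,\He_2(u\cdot x)\big\|&\le\varrho^{1/4},\label{eq:test}\\
\max_i\Big|f_t(x_i)-a_t(x_i)-\big(A(t)+m(A(t))\big)\He_2(u_i)-(1-e^{-\mu t})\zeta_i\Big|&\le\varrho^{1/4},\label{eq:train}\\
\bigg|\frac{\tau d\,S(t)}{\sqrt{A(t)^2+\tau^2}}-1\bigg|+\max_j|w_j(t)-w_j(0)|&\le\varrho^{1/4}.\label{eq:weights}
\end{align}
\end{thm}

\begin{proof}[Proof (sketch; the full proof is in the appendix)]
There are two obstacles. The overlaps grow by a factor of about $d/\sqrt n$, which can amplify errors. We also need to know that no single sample has a large effect on the neurons.

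We construct an approximate solution within a class of random variables that are close to symmetric polynomials of bounded degree in the data. In this class, $L^2$ bounds imply bounds on all moments, and every sample has small influence. These two facts give one a priori estimate, which says that a certain update map shrinks a ball. The map is nearly polynomial, so Markov's inequality for polynomials turns this estimate into a contraction. Finitely many updates then solve the equations up to an error $d^{-20}$, which survives the amplification.

The true flow stays close to this approximate solution. Its tangent kernel remains above a multiple of $\mu$, so it converges.
\end{proof}

The three estimates describe the two parts of the network.
\begin{enumerate}
\item The terms in \eqref{eq:train} that are absent from \eqref{eq:test} form the lazy part. They are of order one on the training set and negligible on test points.
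\item The first term of \eqref{eq:weights} is a nonlinear counterpart of Theorem 1 in \cite{taj}. It shows that the variance of the neurons along $u$ grows by a factor of order $d/\alpha$ once $A$ is of order one.
\item The second term of \eqref{eq:weights} shows that every neuron moves by a vanishing amount. Small movement of the weights therefore does not imply that the network is a kernel method.
\end{enumerate}

\subsection{Phase Diagram for MSE}

The test error at convergence is determined by the stationary point of \eqref{eq:main}.

\begin{thm}\label{thm:phase}
Assume $h_2\neq0$. There is $c>0$ such that for $d^{-c}\le\alpha d/n\le d^c$, with probability $1-o(1)$, gradient flow converges to an interpolant with
\[
\|f_\infty-f^*\|^2=(1+o(1))\Big(2\min\{|h_2|,\theta\}^2+\mathbb E\,h_{\ge3}(Z)^2\Big),\qquad\theta=\frac{\kappa}{4|c_2|}\,\frac{\alpha d}n\log\frac d\alpha .
\]
In particular, let $h$ be quadratic and let
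\[
\alpha_*=\frac{4|c_2h_2|}{\kappa}\,\frac n{d\log(d^2/n)} .
\]
\begin{itemize}
\item \textbf{Lazy ($\alpha\ge\alpha_*$):} the test error tends to $2h_2^2$, the error of the best affine predictor.
\item \textbf{Mixed ($\alpha/\alpha_*\to\lambda\in[0,1)$):} the test error tends to $2h_2^2\lambda^2$. At $\alpha=d^{-c}n/d$ it is $O(d^{-2c}\log^2d)$.
\end{itemize}
\end{thm}

The transition comes from a race. The overlaps need a time of order $\log(1/\tau)$ to grow, while the lazy part memorizes the data in time $1/\mu$. The choice $\alpha=n/(d\log^2d)$ lets the feature win for every quadratic target and every noise level, so it needs no tuning.

\begin{rem}
The limit is $A(\infty)=\operatorname{sign}(h_2)(|h_2|-\theta)_++o(1)$. Although the loss has no penalty, the lazy part acts on the active part as an $\ell_1$ penalty of strength $\theta$. In the kernel regime the same part acts as an $\ell_2$ penalty \cite{gmmm,mz}.
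\end{rem}

\section{Conclusion}

The mixed regime of linear networks carries over to nonlinear two-layer networks, with the same effective learning rate along the learned direction. The active part beats kernel methods, and the lazy part guarantees convergence and absorbs the noise.

It remains open to treat several directions learned at different times. It is also open to lower $\alpha$ to constant order, where components of higher degree could be learned.

\newpage
\appendix

The appendix has five parts.
\begin{itemize}
\item Section \ref{sec:prelim} fixes notation and introduces the class of random variables in which we work.
\item Section \ref{sec:driven} describes the neurons when they are driven by a prescribed residual.
\item Section \ref{sec:fixed} finds a residual that is consistent with the network it produces.
\item Section \ref{sec:thm1} transfers this solution to the finite network and proves Theorem \ref{thm:dyn}.
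\item Section \ref{sec:thm2} proves Theorem \ref{thm:phase}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Convention and Notation}

\textbf{Reductions.} The changes $(\phi,s)\to(-\phi,-s)$ and $(y,s)\to(-y,-s)$ let us assume $c_2>0$ and $h_2\ge0$.

It suffices to treat sequences $\alpha(d)$ with $\log\mu=o(\log d)$. For these we show that, outside one event of probability $o(1)$ that does not depend on $\alpha$, Theorem \ref{thm:dyn} fails with probability at most $1/d$ for large $d$. Suppose that no $c>0$ had the same property. We could then choose $d_1<d_2<\cdots$ and scales violating it with $|\log\mu|\le k^{-1}\log d_k+O(1)$, which is a contradiction.

\textbf{Scales.} We write $a\lesssim b$ for $a\le d^{o(1)}b$, and $C$ for constants independent of $d$. Set
\[
\delta=\sqrt{d/n},\qquad\eta=\varrho^{1/3},\qquad T=\max(1,1/\mu)\log^2d .
\]
Then $T,\mu,1/\mu\lesssim1$ and $\alpha\lesssim\delta^{-2}\lesssim\alpha$. We constantly use
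\[
\delta\le\eta^3,\qquad d^{-1/2}\le\eta^3\delta,\qquad n^{-1/2}\le\eta^3\delta^2 .
\]
Time ranges over $[0,T]$ unless stated otherwise, and a dot is a time derivative.

\textbf{Averages.} We add to the samples an independent test point $x_0$ and one generic neuron $(s,\omega)$, distributed as $(s_j,w_j(0))$. We put $z=u\cdot\omega$ and $P=I-uu^T$.

The operators $\E_s$, $\E_\omega$ and $\E_i$ average over $s$, over $\omega$ and over the $i$-th sample, and $\E=\E_s\E_\omega$. A variable $X$ is \emph{centered} if $\E_\omega X=0$. The gradient $\nabla$ is in $\omega$. The Gaussian Poincar\'e inequality reads $\operatorname{Var}_\omega X\le d^{-1}\E_\omega|\nabla X|^2$.

We write $\av g=\frac1n\sum_{i=1}^ng_i$, and equip $\mathbb R^n$ with the inner product $\av{gg'}$.

\textbf{Orders.} The symbol $|\cdot|$ is the Euclidean or Frobenius norm. For a random variable, $\|X\|$ is the $L^2$ norm of $|X|$ over all the randomness, maximized over sample indices. We set $[X]=\int_0^T\|X(t)\|\,dt$.

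We write $X=\tO(a)$ if $\|X\|_{L^p}\lesssim a+d^{-M}$ for all fixed $p,M$, uniformly in time and in the indices. For matrices, $\tO$ refers to the operator norm. We write $X=\tO_1(a)$ if $X(t)=\tO(a(t))$ with $\int_0^Ta(t)\,dt\lesssim a$.

Bounds of type $\tO$ multiply, by H\"older's inequality. They pass to conditional expectations and to maxima over polynomially many indices. They also hold pathwise, up to any factor $d^{\epsilon}$, outside an event of probability smaller than every power of $d$.

\textbf{Features.} Define linear maps into $\mathbb R^n$ by
\[
(F\beta)_i=\beta\cdot(1,x_i),\qquad(F_2\beta)_i=\beta\cdot\big(\He_2(u_i)/\sqrt2,\;u_iPx_i\big).
\]
We use the same formulas for $i=0$. Viewing $Px$ as a vector in $\mathbb R^{d-1}$, these are $2d+1$ orthonormal features. By truncation and the matrix Bernstein inequality, their empirical Gram matrix is $I+\tO(\delta)$. In particular, simultaneously for all $g\in\mathbb R^n$,
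\begin{equation}\label{eq:basic}
|\av{gx}|\le\tO(1)\av{g^2}^{1/2},\qquad\|\av{gxx^T}\|_{op}\le\tO(1)\max_i|g_i| .
\end{equation}

Let $\Sigma=F^*F$, let $\Pi=F\Sigma^{-1}F^*$ be the projection on affine functions, and let $B=\operatorname{diag}(c_2^2,c_1^2I_d)$. On the event $\|F^*F-I\|_{op}>\sqrt\delta$ we redefine $\Sigma=I$. This event is rarer than every power of $d$ and all our variables have polynomially bounded moments, so it affects no estimate.

\textbf{Fields.} For $g\in\mathbb R^n$, put
\[
v[g](w)=\av{g\,\phi'(w\cdot x)x},\qquad H[g](w)=\av{g\,\phi''(w\cdot x)xx^T},\qquad\ell[g]=v[g](\omega)-\E_\omega v[g](\omega).
\]
Gradient flow is $\dot w_j=s_jv[y-f_t](w_j)$, and $H[g]$ is the derivative of $v[g]$. We also write $c_k(\rho)=\mathbb E\phi^{(k)}(\sqrt\rho Z)$, which satisfies $c_k'(\rho)=c_{k+2}(\rho)/2$.

\textbf{Reference solution.} Let $b=\frac12\arsinh(A/\tau)$, $G=h_2-A-m(A)$ and $L=e^b$. Equation \eqref{eq:main} gives
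\[
\dot b=2c_2G,\qquad m(A)=\mu\int_0^tG,\qquad\dot G=-(4c_2\tau\cosh2b+\mu)G .
\]
Hence $0\le G\le h_2e^{-\mu t}$ and $0\le A\le h_2$. It follows that $L$ is nondecreasing, that $\tau L^2\lesssim1$, and that $L\lesssim\delta\sqrt d$. Define
\[
\hat G=\dot b\,uu^T,\qquad\hat z=e^{sb}z,\qquad\hat w=\omega+(\hat z-z)u,\qquad\hat r_i=G\,\He_2(u_i)+e^{-\mu t}\zeta_i .
\]
Then $\partial_t\hat w=s\hat G\hat w$, $\hat z=\tO(\delta)$, $\Pi\hat r=\tO(\delta)$, and
\begin{equation}\label{eq:y}
y_i=h_0+h_1u_i+A\,\He_2(u_i)+\hat r_i+\mu\int_0^t\hat r_i .
\end{equation}

\subsection{Nearly Polynomial Random Variables}

The \emph{atoms} are
\[
x_i\cdot x_k,\quad u_i,\quad\xi_i,\quad\mathbf 1_{i=k},\quad s,\quad z,\quad|\omega|^2,\quad\omega\cdot x_i,\quad\phi^{(m)}(\omega\cdot x_i)\ \ (m\ge0).
\]
A \emph{diagram} is a finite product of atoms, summed from $1$ to $n$ over some of its indices. Before summing, the product may be multiplied by one of the vectors $u,\omega,x_i$, by a tensor product of two of them, or by $I_d$. The indices that are not summed are \emph{free}.

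A variable $X=X_d(t)$ belongs to $\cP$ if the following holds for every $M$. There is a finite set of diagrams $\Gamma$, independent of $d$ and $t$, and there are deterministic coefficients $a_\Gamma(d,t)$, bounded by a power of $d$, with
\[
X=\sum_\Gamma a_\Gamma\Gamma+\tO(d^{-M}).
\]
We call $X$ \emph{symmetric} if it has no free index. An \emph{array} is a scalar element $g=(g_i)$ of $\cP$ that has one free index and does not depend on $(s,\omega)$.

\begin{lemma}\label{lem:closure}
The class $\cP$ is closed under the following operations.
\begin{enumerate}
\item[(a)] Sums, products, contractions, summation of a free index, and time integration against deterministic kernels bounded by a power of $d$.
\item[(b)] The map $X\mapsto\phi^{(m)}(\omega\cdot x_i+X)$, when $X=\tO(\delta)$.
\item[(c)] The averages $\E_s$, $\E_\omega$ and $\E_i$.
\item[(d)] Multiplication by $\Sigma^{-1}$ or by $e^{-\alpha tB\Sigma}$. Moreover $\|e^{-\alpha tB\Sigma}\|_{op}\le Ce^{-\alpha t/C}$.
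\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate, and (b) is Taylor's formula.

For $\E_\omega$, Gaussian integration by parts removes the polynomial factors in $\omega$. We split each sum according to which indices coincide. What remains are terms $\E_\omega\prod_a\psi_a(\omega\cdot x_{i_a})$ with distinct indices, where each $\psi_a$ is a product of derivatives of $\phi$. Such a term is a smooth function of the covariance matrix $(x_{i_a}\cdot x_{i_{a'}}/d)=I+\tO(d^{-1/2})$. Its derivatives are expectations of the same form, so they grow at most polynomially. Taylor's formula at $I$ gives the approximation.

The argument for $\E_i$ is the same. It leaves terms $\mathbb E\psi(|\omega|Z)$, which we expand in $|\omega|^2-1=\tO(d^{-1/2})$. The case of $\E_s$ is trivial.

For (d), expand in $\Sigma-I$. The $k$-th term of the Neumann series is at most $\delta^{k/2}$. The $k$-th term of the Dyson series is at most $(C\sqrt\delta)^ke^{-\alpha t/C}$.
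\end{proof}

\begin{lemma}\label{lem:calc}
Let $X$, $Y_i$ and $V$ belong to $\cP$.
\begin{enumerate}
\item[(a)] $|X|=\tO(\|X\|)$.
\item[(b)] If $i$ is not a free index of $X$, then $|X-\E_iX|=\tO(n^{-1/2}\|X\|)$.
\item[(c)] $|\av{Y_i-\E_iY_i}|=\tO(n^{-1/2}\|Y\|)$.
\item[(d)] If $V$ is a symmetric vector, then $x_i\cdot(V-\E_iV)=\tO(\delta\|V\|)$ and $x_i\cdot V=\tO(\|V\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat finite combinations of diagrams.

(a) Rotate the samples, keeping $u$ fixed, so that $\omega=zu+\rho u'$ for a fixed unit vector $u'\perp u$. This does not change the law of $|X|$. Expand $\phi^{(m)}(\rho\,u'\cdot x_i+zu_i)$ around $u'\cdot x_i$. Up to $\tO(d^{-M})$, each coordinate of $X$ is then a polynomial of bounded degree in the following independent blocks:
\begin{itemize}
\item the vectors $(u'\cdot x_i,\phi(u'\cdot x_i),\dots,\phi^{(m)}(u'\cdot x_i))$, for a bounded $m$;
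\item the other coordinates of the $x_i$, and the $\xi_i$;
\item $s$, $\sqrt d\,z$ and $\sqrt d(\rho-1)$.
\end{itemize}
Every block has a fixed law with finite moments, except the last, whose moments converge to those of a nondegenerate Gaussian. So the orthonormal polynomials of bounded degree in one block have bounded $L^p$ norms.

We show $\|X\|_{L^p}\le C\|X\|$ by induction on the degree. Reveal the blocks one at a time. The $j$-th martingale difference is a bounded sum $\sum_a\pi_{j,a}X_{j,a}$. Here the $\pi_{j,a}$ are orthonormal mean-zero polynomials in block $j$, and the $X_{j,a}$ are polynomials of lower degree in the earlier blocks. For $p\geq2$, the inequalities of Burkholder and Minkowski give
\[
\|X-\mathbb EX\|_{L^p}^2\le C\sum_{j,a}\|X_{j,a}\|_{L^p}^2\le C\sum_{j,a}\|X_{j,a}\|^2\le C\|X\|^2 .
\]
Minkowski's inequality extends the bound to vectors and matrices.

(b) Each product of atoms involves at most $K$ samples, for a constant $K$. So the orthogonal Hoeffding decomposition $X=\sum_{S\subset\{1,\dots,n\}}X_S$ has only terms with $|S|\le K$. Therefore $\sum_i\|X-\E_iX\|^2\le K\|X\|^2$. By symmetry, the terms with $i$ not free are all equal. Apply (a).

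(c) The $S$-component of $\sum_i(Y_i-\E_iY_i)$ is $\sum_{i\in S}(Y_i)_S$. By Cauchy--Schwarz, the squared norm of the sum is at most $Kn\|Y\|^2$. Apply (a).

(d) The first bound follows from (b) and $|x_i|=\tO(\sqrt d)$. The second follows because $\E_iV$ is independent of $x_i$.
\end{proof}

We use (a) and (d) below without further mention.

\subsection{Gaussian Estimates}

For an array $g$, let
\[
\sigma(g)=\|\Pi g\|+\delta\|g\|,\qquad Q[g]=c_2\av{\E_i[g_i(x_ix_i^T-I)]} .
\]
Note that $Q[\hat r]=\hat G$.

\begin{lemma}\label{lem:field}
Let $g$ be an array and $V\in\cP$ a symmetric vector.
\begin{enumerate}
\item[(a)] $|Q[g]|=\tO(\|g\|)$ and $Q[g]u=c_2\av{g_i(u_ix_i-u)}+\tO(\delta\|g\|)$.
\item[(b)] $v[g](\omega)$ and $\ell[g]$ are $\tO(\sigma(g))$.
\item[(c)] $H[g](\omega)V=Q[g]V+\tO(\sigma(g)\|V\|)$.
\item[(d)] $H[\hat r](\omega)=\hat G+\tO(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
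Part (a) follows from Bessel's inequality and Lemma \ref{lem:calc}(c).

By the proof of Lemma \ref{lem:closure}(c), we may assume that $g_i$ is a polynomial of bounded degree in the samples. Average it over $\xi_i$, and let $C_k$ be its Hermite coefficient tensors in $x_i$. These are independent of $x_i$ and $\omega$, and $|C_k|=\tO(\|g\|)$. We have the finite sum
\[
\Psi_i(w):=\E_i[g_i\phi(w\cdot x_i)]=\sum_kc_k(|w|^2)\,C_k[w,\dots,w].
\]
Contracting $C_k$ with at least one copy of $\omega$ leaves a tensor of Frobenius norm $\tO(d^{-1/2}\|g\|)$. Hence, up to errors $\tO(d^{-1/2}\|g\|)$,
\begin{align*}
\nabla\Psi_i(\omega)&=c_1C_1+c_2C_0\omega,\\
\nabla^2\Psi_i(\omega)&=2c_2C_2+C_0(c_2I+c_4\omega\omega^T)+c_3(C_1\omega^T+\omega C_1^T).
\end{align*}
Averaging over $i$ turns $2c_2C_2$ into $Q[g]$. By Lemma \ref{lem:calc}(c), it turns $(C_0,C_1)$ into $F^*g+\tO(\delta\|g\|)=\tO(\sigma(g))$.

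For (b), Lemma \ref{lem:calc}(c) gives $v[g](\omega)=\av{\nabla\Psi_i(\omega)}+\tO(\delta\|g\|)$.

For (c), replace $V$ by $\E_iV$ in the $i$-th summand. By \eqref{eq:basic}, this costs $\tO(\delta\|g\|\|V\|)$. At the same cost, Lemma \ref{lem:calc}(c) replaces that summand by $\nabla^2\Psi_i(\omega)\E_iV$. Lemma \ref{lem:calc}(b) then restores $V$.

For (d), condition on $\omega$. The matrix $H[\hat r](\omega)$ is an average of i.i.d. terms of norm $\tO(d)$ and matrix variance $O(d)$. By truncation and matrix Bernstein, it is within $\tO(\delta)$ of its mean. This mean is $\hat G+\tO(d^{-1/2})$, because $C_0$ and $C_1$ vanish for $\hat r$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $m\ge1$ and $0\le i\le n$. Let $Y\in\cP$ be a symmetric scalar, $R\in\cP$ a symmetric vector, and $g$ an array.
\begin{enumerate}
\item[(a)] $\E_\omega[\phi^{(m)}(\omega\cdot x_i)Y]=c_m\E_\omega Y+\tO(d^{-1/2}\|Y\|)$.
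\item[(b)] Let $I_i[R]=\E_\omega[\phi^{(m)}(\omega\cdot x_i)\,x_i\cdot(R-\E_iR)]$. Then $I_0[R]=0$, $I_i[R]=\tO(\delta\|R\|)$, and
\[
\E_\omega[\phi^{(m)}(\omega\cdot x_i)\,x_i\cdot R]=c_m\,x_i\cdot\E_i\E_\omega R+c_{m+1}\E_\omega[\omega\cdot R]+I_i[R]+\tO(d^{-1/2}\|R\|).
\]
\item[(c)] For $m=1$ and $i\ge1$, $I_i[\ell[g]]=\kappa\delta^2g_i+\tO(n^{-1/2}\|g\|)$.
\item[(d)] If $Y$ is centered, then $\E_\omega[\phi''(\omega\cdot x_i)\,Y\,x_i\cdot\ell[g]]=\tO\big(\|Y\|(d^{-1/2}\|g\|+\delta\sigma(g))\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:calc}(b), in (a) and (b) we may assume that $Y$ and $R$ are independent of $x=x_i$. Let $Y_k$ and $R_k$ be their coefficient tensors in the orthonormal Hermite expansion in $\sqrt d\,\omega$, and let $\hat x=x/|x|$. The two expectations are
\[
\sum_k\psi_k\,Y_k[\hat x^{\otimes k}]\qquad\text{and}\qquad|x|\sum_k\psi_k\,R_k[\hat x^{\otimes(k+1)}].
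\]
Here $\sum_k\psi_k^2\le C$, $\psi_0=c_m+\tO(d^{-1/2})$ and $\psi_1=c_{m+1}+\tO(d^{-1/2})$.

For any fixed tensor $W$, we have $\mathbb E|W[\hat x]|^2=|W|^2/d$ and $\mathbb E|W[\hat x^{\otimes3}]|^2\le C|W|^2/d^2$. By Cauchy--Schwarz, these bound the terms $k\ge1$ of the first sum and the terms $k\ge2$ of the second. For the remaining term, $R_1[\hat x,\hat x]=\operatorname{tr}R_1/d+\tO(\|R\|/d)$ and $\operatorname{tr}R_1=\sqrt d\,\E_\omega[\omega\cdot R]$. This proves (a) and (b).

For (c), let $K_{ik}=\operatorname{Cov}_\omega(\phi'(\omega\cdot x_i),\phi'(\omega\cdot x_k))\,x_i\cdot x_k$. Then $K_{ii}=\kappa d+\tO(\sqrt d)$, and $K_{ik}=\tO(1)$ for $k\ne i$. By Bessel's inequality, applying $\E_i$ to the $i$-th summand of $\ell[g]$ gives a vector of size $\tO(\|g\|/n)$, independent of $x_i$. Therefore
\[
I_i[\ell[g]]=\frac1ng_iK_{ii}+\frac1n\sum_{k\ne i}(g_k-\E_ig_k)K_{ik}+\tO(\|g\|/n),
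\]
and Lemma \ref{lem:calc}(b) bounds the sum.

For (d), apply (b) to $R=Y\ell[g]$. We have $\nabla\ell[g]=H[g](\omega)=\tO(\|g\|)$. By the Poincar\'e inequality, the covariance matrix of $\ell[g]$ in $\omega$ and the variance of $\omega\cdot\ell[g]$ are both $\tO(\|g\|^2/d)$. Since $Y$ is centered, $\E_\omega R$ and $\E_\omega[\omega\cdot R]$ are $\tO(d^{-1/2}\|g\|\|Y\|)$. The remaining terms are $\tO(\delta\sigma(g)\|Y\|)$.
\end{proof}

\section{Neurons Driven by a Prescribed Residual}\label{sec:driven}

We prescribe a residual $r(t)$ and the signed mean $q(t)=\E[sw(t)]$ of the neurons. The mean is prescribed separately because it would otherwise be amplified along $u$.

Let $r^\circ=(I-\Pi)\hat r$. Let $r$ be an array. Let $q$ be a symmetric vector that does not depend on $(s,\omega)$, with $q(0)=0$ and $\dot q\in\cP$. We call the pair $(r,q)$ \emph{admissible} if
\begin{equation}\label{eq:ball}
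\frac{[r-r^\circ]}{\eta}+\frac{[\Pi(r-r^\circ)]}{\eta\delta}+\frac{[\dot q]}{\eta^{3/2}\delta}+\frac{[q]}{\eta^2\delta}\le1 .
\end{equation}
In this section $(r,q)$ is admissible. We put $\varepsilon=r-\hat r$, $\lambda=\int_0^tr$ and $E(t)=\|\varepsilon(t)\|+\delta$. Then
\[
\int_0^TE\lesssim\eta,\qquad[r]\lesssim1,\qquad\int_0^T\sigma(r)\lesssim\delta,\qquad\sigma(\lambda)\lesssim\delta .
\]

\subsection{Construction}

We look for $w=\hat w+D+\bar w+sq$, where $D$ is centered and $\bar w$ does not depend on $(s,\omega)$. Set $\Delta=w-\omega$ and $\Xi=v[r](w)-\hat Gw$. The equation
\begin{equation}\label{eq:driven}
\dot w=s\big(v[r](w)-\E\,v[r](w)+\dot q\big),\qquad w(0)=\omega,
\end{equation}
is equivalent to
\begin{equation}\label{eq:split}
\dot D=s\hat GD+s(\Xi-\E_\omega\Xi),\qquad\partial_t\bar w=\hat Gq+\E[s\Xi],\qquad D(0)=\bar w(0)=0 .
\end{equation}

\begin{lemma}\label{lem:picard}
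A fixed number of the operations of Lemma \ref{lem:closure}, applied to $(r,q)$, produces a $w\in\cP$ of this form that satisfies \eqref{eq:split}, and its gradient in $\omega$, up to $\tO_1(d^{-20})$. Moreover,
\[
\dot\Delta=\tO_1(\delta),\qquad H[r](w)-\hat G=\tO(E),\qquad\nabla D=\tO(\eta L),\qquad u\cdot D=\tO(\eta L/\sqrt d),\qquad\bar w=\tO(\eta\delta).
\]
\end{lemma}

\begin{proof}
Start from $D=\bar w=0$. Evaluate $\Xi$ at the current $w$, and solve the linear equations \eqref{eq:split} to get the next iterate.

Suppose that the current iterate lies in $\cP$, with $\Delta=\tO(\delta)$ and $\nabla w=\tO(L)$. Then $\max_i|x_i\cdot\Delta|=\tO(\delta)$. By \eqref{eq:basic} and Lemma \ref{lem:field}(d), we have $H[r](w')-\hat G=\tO(E)$ at every $w'$ with $\max_i|x_i\cdot(w'-\omega)|=\tO(\delta)$. Hence
\[
\Xi=v[r](\omega)-\hat G\omega+\tO(\delta E),\qquad\nabla\Xi=\tO(EL).
\]
We bound the next iterate in three steps.
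\begin{enumerate}
\item The propagator of $s\hat G$ from $t'$ to $t$ has norm at most $L(t)/L(t')$. So $\nabla D=\tO(\eta L)$. The Poincar\'e inequality gives $u\cdot D=\tO(\eta L/\sqrt d)=\tO(\eta\delta)$.
\item Since $P\hat G=0$, Lemma \ref{lem:field}(b) gives $P\dot D=\tO_1(\delta)$.
\item The term $v[r](\omega)-\hat G\omega$ does not depend on $s$, so $\partial_t\bar w=\tO_1(\eta\delta)$.
\end{enumerate}
Thus the next iterate satisfies the same hypotheses and all the stated bounds.

Now suppose that two consecutive iterates differ by $\tO(a\delta)$ and their gradients by $\tO(aL)$. Their values of $H[r](w)$ differ by $\tO(a\delta\|r\|)$, which is $\tO(aE)$. So their values of $\Xi$ differ by $\tO(a\delta E)$, and those of $\nabla\Xi$ by $\tO(aLE)$. The same three steps show that the next two iterates differ by $\tO(\eta a\delta)$ and their gradients by $\tO(\eta aL)$. Since $\eta$ is polynomially small, a fixed number of iterations suffices.
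\end{proof}

\subsection{Expansion of the Neurons and of the Network}

Define
\[
Y=\hat z+u\cdot D,\qquad\Theta_s=s\int_0^te^{sb}\,PQ[\varepsilon]u,\qquad q_0=\E[s\,\omega\cdot\Delta].
\]
The vector $\Theta_s$ describes the tilt of the learned direction. It satisfies $\Theta_s=\tO(\eta L)$, so $z\Theta_s=\tO(\eta\delta)$.

\begin{lemma}\label{lem:neurons}
We have
\begin{equation}\label{eq:Delta}
\Delta=s\,\ell[\lambda]+Yu+z\Theta_s+sq+\bar w+R,
\end{equation}
where $R$ is centered and both $R$ and $\bar w$ are $\tO(\eta^2\delta)$. Moreover,
\[
J:=\big(c_2\dot q_0,\;c_1\E\,v[r](w)\big)-BF^*r=\tO_1(\eta^2\delta).
\]
\end{lemma}

\begin{proof}
Taylor's formula and \eqref{eq:basic} give $v[r](w)=v[r](\omega)+H[r](\omega)\Delta+\tO(\delta^2\|r\|)$. We have $Q[\hat r]=\hat G$ and $\hat G\omega=\tO(d^{-1/2})$. So Lemma \ref{lem:field}(c) yields
\[
\Xi=v[r](\omega)+Q[\varepsilon]\Delta+\tO_1(\eta^3\delta).
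\]
The matrix $Q[\varepsilon]$ does not depend on $\omega$ and has Frobenius norm $\tO(E)$. By the Poincar\'e inequality, $Q[\varepsilon]D=\tO(E\eta L/\sqrt d)$. The terms $zu$, $\bar w$ and $sq$ of $\Delta$ are $\tO(\eta\delta)$. Therefore
\[
\Xi=v[r](\omega)+\hat z\,Q[\varepsilon]u+\tO_1(\eta^2\delta).
\]
Inserting this in \eqref{eq:split} gives $\bar w=\tO(\eta^2\delta)$ and $P\dot D=sP\ell[r]+z\dot\Theta_s+\tO_1(\eta^2\delta)$. The Poincar\'e inequality also gives $u\cdot\ell[r]=\tO(d^{-1/2}\|r\|)$. This proves \eqref{eq:Delta}, with $R(0)=-zu$ and $\dot R=\tO_1(\eta^2\delta)$.

Next, $\E\,v[r](w)=\E\,\Xi+\hat G\bar w$, and
\[
\E_\omega v[r](\omega)=\av{r\,c_1(|x|^2/d)\,x}=c_1\av{rx}+\tO(d^{-1/2}\|r\|).
\]
This bounds the second component of $J$.

For the first component, differentiate \eqref{eq:Delta}. Integration by parts gives $\E_\omega[\omega\cdot\ell[r]]=c_2\av r+\tO(d^{-1/2}\|r\|)$. The terms $Yu$ and $z\Theta_s$ contribute $\tO_1(d^{-1/2}\delta)$ to $\dot q_0$. The term $R$ contributes $\tO_1(\eta^2\delta)$, and the two means contribute nothing.
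\end{proof}

The infinitely wide network built from these neurons is $\bar f_i=\alpha\,\E[s\,\phi(w\cdot x_i)]$, for $0\le i\le n$. We separate its large affine part by writing
\[
\bar f=\alpha F\beta+f^\circ,\qquad\beta=(c_2q_0,\;c_1q).
\]
For a path $g=(g_\parallel,g_\perp)$ with values in $\mathbb R\times\mathbb R^{d-1}$, define
\[
(\mathcal Kg)(t)=\Big(4c_2\tau\cosh(2b(t))\int_0^tg_\parallel,\quad2c_2\tau\int_0^t\cosh\big(b(t)+b(t')\big)\,g_\perp(t')\,dt'\Big).
\]

\begin{lemma}\label{lem:network}
We have $f^\circ(0)=0$ and $\dot f^\circ=\tO_1(1)$. With the convention $\lambda_0=0$, there is a symmetric scalar $k(t)$ such that for $0\le i\le n$,
\[
f_i^\circ=k+\mu\lambda_i+A\,\He_2(u_i)+(F_2\mathcal KF_2^*\varepsilon)_i+\tO(\eta^{3/2}).
\]
\end{lemma}

\begin{proof}
We have $\partial_t\bar f_i=\alpha\E[s\phi'(\omega\cdot x_i)\,x_i\cdot\dot\Delta]+\tO(\alpha\delta\|\dot\Delta\|)$. By Lemma \ref{lem:avg}(b), this equals $\alpha(F\dot\beta)_i+\tO(\alpha\delta\|\dot\Delta\|)$, which proves the first claim.

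For the second claim, Taylor's formula gives
\[
\bar f_i=\alpha\,\E[s\phi'(\omega\cdot x_i)\,x_i\cdot\Delta]+\frac\alpha2\,\E[s\phi''(\omega\cdot x_i)(x_i\cdot\Delta)^2]+\tO(\delta).
\]

\textbf{First-order term.} In \eqref{eq:Delta}, the term $\bar w$ contributes nothing, and $sq$ contributes $\alpha c_1x_i\cdot q+\tO(\eta^3)$. The other four terms are centered. By Lemma \ref{lem:avg}(b), they contribute $\alpha c_2q_0+\tO(\eta^3)$, plus $\alpha\E_s[sI_i]$ for each of them. For $i\ge1$,
\[
I_i[\ell[\lambda]]=\kappa\delta^2\lambda_i+\tO(n^{-1/2}),\qquad I_i[Yu]=\tO(\delta n^{-1/2}),\qquad I_i[R]=\tO(\eta^2\delta^2).
\]
Also $I_i[z\Theta_s]=\tO(\delta\eta L/d)$, because $\E_\omega[z\phi'(\omega\cdot x_i)]=\tO(1/d)$. So the first-order term equals
\[
\alpha(F\beta)_i+\mu\lambda_i+\tO(\eta^2).
\]

\textbf{Second-order term.} Dropping $sq+\bar w+R$ from $\Delta$ costs $\tO(\eta^{3/2})$. The square of $x_i\cdot\ell[\lambda]$ does not depend on $s$, so it averages to zero. The products of $x_i\cdot\ell[\lambda]$ with $Yu_i$ and with $z\,x_i\cdot\Theta_s$ contribute $\tO(\eta^3)$, by Lemma \ref{lem:avg}(d) applied to $Y$ and to $z$.

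In the remaining terms, Lemma \ref{lem:avg}(a) replaces $\phi''$ by $c_2$. Terms that are quadratic in $(u\cdot D,z\Theta_s)$ contribute $\tO(\eta^2)$. We are left with
\begin{equation}\label{eq:second}
\Big(\frac{\alpha c_2}2\,\E[s\hat z^2]+\alpha c_2\,\E[s\hat z\,u\cdot D]\Big)u_i^2+\alpha c_2\,u_i\,x_i\cdot\E[s\hat zz\,\Theta_s].
\end{equation}
The first summand in the parentheses is $\tau\sinh2b=A$.

For the second summand, let $j_s=d\,\E_\omega[z\,u\cdot D]=\E_\omega[u^T(\nabla D)u]$. Take the gradient of \eqref{eq:split}, and use $(\nabla w)u=e^{sb}u+\tO(\eta L)$ together with Lemma \ref{lem:field}(c). This gives
\[
\partial_tj_s=s\dot b\,j_s+se^{sb}\,u^TQ[\varepsilon]u+L(t)\,\tO_1(\eta^2).
\]
Hence $j_s=se^{sb}\int_0^tu^TQ[\varepsilon]u+\tO(\eta^2L)$, and
\[
\alpha c_2\,\E[s\hat z\,u\cdot D]=2\tau\cosh(2b)\int_0^tu^TQ[\varepsilon]u+\tO(\eta^2).
\]

For the last term of \eqref{eq:second}, the definition of $\Theta_s$ gives
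\[
\alpha c_2\,\E[s\hat zz\,\Theta_s]=2\tau\int_0^t\cosh\big(b(t)+b(t')\big)\,PQ[\varepsilon(t')]u\,dt' .
\]
We conclude by Lemma \ref{lem:field}(a) and the identity $u_i^2=\He_2(u_i)+1$.
\end{proof}

\section{A Self-Consistent Residual}\label{sec:fixed}

\begin{proposition}\label{prop:fixed}
There is an admissible pair $(r,q)$ such that
\[
\dot w-s\,v[r](w)=\tO_1(d^{-19})\qquad\text{and}\qquad r-(y-\bar f)=\tO_1(d^{-19}).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: the linear part.} Let $(\mathcal K_0g)(t)=g(t)+\mu\int_0^tg$. The operators $\mathcal K_0$, $\mathcal K$ and $\mathcal K_0^{-1}$ have norm $\lesssim1$ for $[\,\cdot\,]$. We check that the same is true of $(\mathcal K_0+\mathcal K)^{-1}$.

Suppose that $(\mathcal K_0+\mathcal K)g=p$. In the parallel component, $\Gamma=\int_0^tg$ solves
\[
\dot\Gamma+(\mu+4c_2\tau\cosh2b)\Gamma=p,
\]
so $|\Gamma|\le\int|p|$. In the perpendicular component, the integral kernel is $\pi(t)\cdot\pi(t')$, where
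\[
\pi=\big(\sqrt\mu,\ \sqrt{c_2\tau}\,e^{b},\ \sqrt{c_2\tau}\,e^{-b}\big),\qquad|\pi|\lesssim1 .
\]
Then $\Gamma=\int_0^t\pi\otimes g$ solves $\dot\Gamma=\pi\otimes p-\pi\pi^T\Gamma$, so $|\Gamma|\lesssim\int|p|$. In both components, $[g]\lesssim[p]$.

Put $\tilde F=(I-\Pi)F_2$, so that $\tilde F^*\tilde F=I+\tO(\delta)$. On the range of $I-\Pi$, define
\[
\mathcal N=\mathcal K_0+\tilde F\mathcal K\tilde F^*,\qquad\mathcal M=\mathcal K_0^{-1}(I-\tilde F\tilde F^*)+\tilde F(\mathcal K_0+\mathcal K)^{-1}\tilde F^* .
\]
Both operators preserve $\cP$. They would be exact inverses if $\tilde F$ were an isometry. Hence, for arrays $g$,
\begin{equation}\label{eq:inverse}
[\mathcal M\mathcal Ng-g]+[\mathcal N\mathcal Mg-g]\lesssim\delta[g]+d^{-M}\quad\text{for every }M.
\end{equation}

\textbf{Step 2: the update.} Given an admissible pair, let $\beta_+$ solve
\begin{equation}\label{eq:stiff}
\dot\beta_+=-\alpha B\Sigma\beta_++BF^*(y-f^\circ)+J,\qquad\beta_+(0)=0 .
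\end{equation}
Let $c_1q_+$ be the vector of the last $d$ coordinates of $\beta_+$, and put
\[
r_+=(I-\Pi)r+\mathcal M(I-\Pi)(y-\bar f-r)+\Pi(y-f^\circ)-\alpha F\beta_+ .
\]
By Lemma \ref{lem:closure}, $r_+$ and $\dot q_+$ belong to $\cP$.

Write $U=(r-r^\circ,q)$ and $\mathcal TU=(r_+-r^\circ,q_+)$. Let $\|U\|_*$ be the left side of \eqref{eq:ball}. We claim that
\begin{equation}\label{eq:shrink}
\|U\|_*\le1\quad\Longrightarrow\quad\|\mathcal TU\|_*\lesssim\eta^{1/2}.
\end{equation}

By \eqref{eq:y}, Lemma \ref{lem:network} and the bound $[\Pi\varepsilon]\lesssim\delta$,
\[
(I-\Pi)(y-\bar f-r)=-\mathcal N(I-\Pi)\varepsilon+\tO_1(\eta^{3/2}).
\]
Since $(I-\Pi)r=r^\circ+(I-\Pi)\varepsilon$, inequality \eqref{eq:inverse} gives $[(I-\Pi)(r_+-r^\circ)]\lesssim\eta^{3/2}$.

The semigroup in \eqref{eq:stiff} has time integral at most $C/\alpha$ in norm. Hence $[\beta_+]\lesssim\delta^2$. The forcing $X=BF^*(y-f^\circ)$ satisfies $\|X(0)\|+[\dot X]\lesssim1$, by Lemma \ref{lem:network}. Differentiating Duhamel's formula therefore gives
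\[
[\dot\beta_+]\le\frac C\alpha\big(\|X(0)\|+[\dot X]\big)+C[J]\lesssim\eta^2\delta .
\]
Finally, \eqref{eq:stiff} says that
\begin{equation}\label{eq:stiff2}
BF^*r_+=\dot\beta_+-J,
\end{equation}
so $[\Pi r_+]\lesssim\eta^2\delta$. These four bounds prove \eqref{eq:shrink}.

\textbf{Step 3: contraction.} Let $U_0=0$ and $U_{k+1}=\mathcal TU_k$. We show by induction that $\|U_k-U_{k-1}\|_*\le\eta^{k/4}$ for each fixed $k$ and all large $d$. The case $k=1$ is \eqref{eq:shrink}.

For the inductive step, let $\chi\in[-1,1]$ be deterministic and put
\[
U(\chi)=U_{k-1}+\tfrac12\chi\,\eta^{-k/4}(U_k-U_{k-1}).
\]
This pair belongs to $\cP$ and has norm at most one. So $\|\mathcal TU(\chi)\|_*\lesssim\eta^{1/2}$. The bound is uniform in $\chi$, because it holds along every sequence $\chi(d)$.

Every operation in $\mathcal T$ is polynomial in $U$, except for the evaluations in Lemma \ref{lem:closure}(b). Truncating their Taylor series shows that, for every $M$, the map $\chi\mapsto\mathcal TU(\chi)$ is within $d^{-M}$ of a polynomial whose degree does not depend on $d$.

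Markov's inequality states that a polynomial $p$ of degree $K$ satisfies $\sup\|p'\|\le K^2\sup\|p\|$ on $[-1,1]$. By duality, it holds with values in any normed space. Applying it between $\chi=0$ and $\chi=2\eta^{k/4}$, with $M$ large, gives
\[
\|U_{k+1}-U_k\|_*\lesssim\eta^{1/2}\eta^{k/4}.
\]
This completes the induction.

\textbf{Step 4: conclusion.} Take $U=U_k$, with $k$ fixed and so large that $\|\mathcal TU-U\|_*\le d^{-30}$.

By \eqref{eq:inverse}, $(I-\Pi)(y-\bar f-r)=\tO_1(d^{-30})$. By \eqref{eq:stiff2} and the definition of $J$,
\[
\dot\beta_+=\big(c_2\dot q_0,\;c_1\E\,v[r](w)\big)+\tO_1(d^{-30}).
\]
We also have $[\dot q_+-\dot q]\le d^{-30}$. It follows that $\dot q=\E\,v[r](w)+\tO_1(d^{-30})$, so \eqref{eq:driven} gives the first claim. It also follows that $\beta_+=\beta+\tO(d^{-30})$. Since $\alpha\le d$, this implies $\Pi r=\Pi(y-\bar f)+\tO_1(d^{-29})$, which completes the second claim.
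\end{proof}

\section{Proof of Theorem \ref{thm:dyn}}\label{sec:thm1}

Fix the pair of Proposition \ref{prop:fixed}. Let $\tilde w_j(t)$ be $w(t)$ evaluated at $(s,\omega)=(s_j,w_j(0))$, and let $\tilde f$ be the finite network with these weights. Given the data, the pairs $(s_j,\tilde w_j)$ are i.i.d. Hence $\tilde f(x_i)=\bar f_i+\tO(\alpha N^{-1/2})$.

Unless stated otherwise, the bounds below hold outside an event of probability smaller than every power of $d$.

\subsection{Finite Width}

\begin{lemma}\label{lem:finite}
For all $t\le T$, $\max_j|w_j(t)-\tilde w_j(t)|\le d^{-7}$.
\end{lemma}

\begin{proof}
Define the defect
\[
\Omega(t)=\av{(r-y+\tilde f)^2}^{1/2}+\max_j\big|\partial_t\tilde w_j-s_jv[r](\tilde w_j)\big| .
\]
Proposition \ref{prop:fixed} and $N\ge d^{20}$ give $\int_0^T\Omega\le d^{-9}$.

Let $o_j=w_j-\tilde w_j$, and argue up to the first time when $\max_j|o_j|=d^{-5}$. By Lemma \ref{lem:picard} and \eqref{eq:basic}, $\|H[r]\|_{op}\le\Lambda(t)$ on all the segments $[\tilde w_j,w_j]$, where $\int_0^T\Lambda\le b(T)+1$. Recall that $e^{b(T)}\le\sqrt d$.

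Let $X=\frac\alpha N\sum_j|o_j|^2$, $g=f_t-\tilde f$, and $\rho=(y-f_t)-r$. Then $\av{(\rho+g)^2}^{1/2}\le\Omega$ and $\av{g^2}\le C\alpha X$. Taylor's formula gives
\[
\frac\alpha N\sum_js_j\phi'(w_j\cdot x_i)\,o_j\cdot x_i=g_i+O(dX).
\]
We have $\dot o_j=s_j\big(v[r](w_j)-v[r](\tilde w_j)\big)+s_jv[\rho](w_j)$, up to an error of norm at most $\Omega$. Since $X\le d^{-9}$, we obtain
\[
\tfrac12\dot X+\tfrac12\av{g^2}\le(\Lambda+d^{-1})X+C\sqrt{\alpha X}\,\Omega .
\]
Gr\"onwall's inequality gives $X\le d^{-16}$, and then $\int\av{g^2}\lesssim d^{-16}$.

Finally, $\partial_t|o_j|\le\Lambda|o_j|+C\av{g^2}^{1/2}+C\Omega$. Hence $|o_j|\lesssim d^{-7.5}$, so the level $d^{-5}$ is never reached.
\end{proof}

\subsection{The Lazy Part Keeps the Kernel Invertible}

We use Proposition 3 of \cite{gmmm} in degree two. Let $\vartheta_1,\dots,\vartheta_n$ be independent and uniform on the unit sphere of $\mathbb R^p$, with $n\le p^{2-\epsilon}$. The proposition implies that the matrix with entries $(p(\vartheta_i\cdot\vartheta_k)^2-1)/(p-1)$ differs from the identity by $o(1)$ in operator norm, with probability $1-o(1)$.

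Consequently, with probability $1-o(1)$,
\begin{equation}\label{eq:gram}
\big((Px_i\cdot Px_k)^2\big)_{i,k}\succeq\tfrac12d^2I .
\end{equation}
The failure of \eqref{eq:gram} is the exceptional event mentioned in Section \ref{sec:prelim}.

\begin{lemma}\label{lem:floor}
Assume \eqref{eq:gram}. For all $t\le T$ and all $g\in\mathbb R^n$,
\[
\frac\alpha N\sum_j\big|v[g](w_j(t))\big|^2\ge\frac{c_2^2}{8\kappa}\,\mu\,\av{g^2}.
\]
\end{lemma}

\begin{proof}
The term $s\ell[\lambda]$ in \eqref{eq:Delta} is odd in $s$, so $\E_s\Delta=z\cosh(b)u+\tO(\eta\delta)$. Hence $\E_s\phi'(w\cdot x_i)=\psi_i+\tO(\eta\delta)$, where
\[
\psi_i=\phi'(\omega\cdot x_i)+z\cosh(b)\,u_i\,\phi''(\omega\cdot x_i).
\]
By \eqref{eq:basic}, simultaneously for all $g$,
\[
\E_sv[g](w)=\av{g\psi x}+\tO(\eta\delta)\av{g^2}^{1/2}.
\]

Integration by parts gives $d\,\E_\omega[\psi_iP\omega]=\varsigma_iPx_i$, with scalars $\varsigma_i=c_2+\tO(d^{-1/2})$. Bessel's inequality and \eqref{eq:gram} then give
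\[
\E_\omega|\av{g\psi x}|^2\ge\frac1d\big|\av{g\varsigma\,Px\otimes Px}\big|^2\ge\frac{\delta^2}2\av{g^2\varsigma^2}.
\]
By Jensen's inequality, $\E|v[g](w)|^2\ge\frac14c_2^2\delta^2\av{g^2}$.

Replacing $\E$ by the average over the $\tilde w_j$ changes this quadratic form by $\tO(dN^{-1/2})\av{g^2}$. Replacing $\tilde w_j$ by $w_j$ changes it by $O(d^{-6})\av{g^2}$.

To cover all times, note that the loss decreases, so $|\dot w_j|\le C$. A union bound over a time grid of mesh $d^{-10}$ finishes the proof.
\end{proof}

\subsection{Convergence and Error Bounds}

Along gradient flow,
\[
\partial_t\av{(y-f_t)^2}=-\frac{2\alpha}N\sum_j\big|v[y-f_t](w_j)\big|^2 .
\]
By Lemma \ref{lem:floor}, the loss at time $T$ is at most $Ce^{-(\log^2d)/C}$.

The bound of Lemma \ref{lem:floor} persists, with half the constant, as long as every $w_j$ stays within $d^{-5}$ of $w_j(T)$. During that time the loss keeps decaying exponentially, and $|\dot w_j|\le C\av{(y-f_t)^2}^{1/2}$. So each neuron travels less than $d^{-7}$ after time $T$, and the bound persists forever. The weights therefore converge, and the limit interpolates the data.

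Also, $0\le A(\infty)-A(T)\le G(T)$, which is smaller than every power of $d$. It is thus enough to prove \eqref{eq:test}--\eqref{eq:weights} on the time grid in $[0,T]$. We take $a_t$ constant between grid points and after time $T$.

At a grid point, let $a_t(x)=\alpha\beta(t)\cdot(1,x)+k(t)$. Lemmas \ref{lem:network} and \ref{lem:finite} and the bound $[\varepsilon]\lesssim\eta$ give
\begin{equation}\label{eq:final}
f_t(x_i)=a_t(x_i)+A\,\He_2(u_i)+\mathbf 1_{i\ge1}\,\mu\int_0^t\hat r_i+\tO(\eta),\qquad0\le i\le n .
\end{equation}
The error $\eta=\varrho^{1/3}$ is polynomially smaller than $\varrho^{1/4}$. Integrating the squared error over $x_0$ proves \eqref{eq:test}. The identity
\[
\mu\int_0^t\hat r_i=m(A)\,\He_2(u_i)+(1-e^{-\mu t})\zeta_i
\]
then proves \eqref{eq:train}.

At time $T$, both $y-f_T$ and $\hat r$ are negligible on the training set. Comparing \eqref{eq:final} with \eqref{eq:y} gives $a_T(x_i)=h_0+h_1u_i+\tO(\eta)$ for $i\ge1$. Since $\Sigma\succeq I/2$, the same bound holds in $L^2$.

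Finally, Lemma \ref{lem:picard} gives $\Delta=\tO(\delta)$ and
\[
\E_s\operatorname{Var}_\omega(u\cdot w)=\E\,Y^2=\frac{\cosh2b}d\big(1+\tO(\eta)\big).
\]
Passing to the finite network changes this quantity by $O(d^{-7})$. Since $\tau\cosh2b=\sqrt{A^2+\tau^2}$, we obtain \eqref{eq:weights}. \qed

\section{Proof of Theorem \ref{thm:phase}}\label{sec:thm2}

As before, assume $c_2,h_2>0$. Write $A=A(\infty)\in[0,h_2]$. Since $G\to0$,
\[
h_2-A=\frac\mu{4c_2}\arsinh\frac A\tau .
\]
Take $c<2-\gamma$. Then $\tau$ is polynomially small, and $\log(1/\tau)=(1+o(1))\log(d/\alpha)$. So we always have $h_2-A\le(1+o(1))\theta$.

If $A\ge1/\log d$, then $h_2-A=(1+o(1))\theta$. If $A<1/\log d$, then $h_2-A=(1+o(1))h_2$. In both cases,
\[
h_2-A=(1+o(1))\min\{h_2,\theta\}.
\]

By Theorem \ref{thm:dyn} and the orthogonality of the Hermite polynomials,
\[
\Big|\,\|f_\infty-f^*\|-\big(2(h_2-A)^2+\mathbb E\,h_{\ge3}(Z)^2\big)^{1/2}\Big|\le2\varrho^{1/4}.
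\]
Decrease $c$ so that $\varrho^{1/4}=o(d^{-c})$. The right side is then $o(\min\{h_2,\theta\})$, which proves the formula for the test error.

For the two special cases, note that $\theta$ is increasing in $\alpha$ on the range considered. Moreover, $\theta\to\lambda h_2$ whenever $\alpha/\alpha_*\to\lambda\in(0,\infty)$. The case $\lambda=0$ follows by monotonicity. \qed

\end{document}
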